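# A Short Proof of the Safety Guarantee for Linear Models of Co-Regionalization with Uncertain Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lübsen and Eichler (2026) gave a uniform error bound for multi-task Gaussian processes whose kernel is a linear model of co-regionalization with uncertain correlation matrices. This paper gives a short, self-contained proof with the same constants. One prediction residual controls both the shift of the posterior mean and the growth of the posterior variance, so the comparison of two posteriors reduces to a completed square and the Cauchy–Schwarz inequality. We also make explicit how many tasks the stated scaling factor covers simultaneously, and we show by example that this number is limited.

**Keywords:** Gaussian Processes, Safe Bayesian Optimization, Multi-Task Learning, Uniform Error Bounds

## 1. Introduction

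Tuning a controller on a real plant is expensive, and a poor choice of parameters can cause damage. Multi-task Bayesian optimization (Swersky et al., 2013) lowers the cost by modeling the plant and its simulations as correlated outputs of one Gaussian process (GP), see Bonilla et al. (2007). Damage is avoided by evaluating only those inputs that a confidence band

$$|f(x)-\mu(x)|\le\beta^{1/2}\sigma(x)+\psi\qquad\forall x\in\mathcal X$$

certifies as safe. For a known kernel, such a band follows from a union bound on a grid and continuity between the grid points, see Srinivas et al. (2010) and Lederer et al. (2019).

In practice the correlations between tasks are unknown. Capone et al. (2022) treated unknown lengthscales by widening a nominal band until it contains the band of every plausible model. Lübsen et al. (2024) and Lübsen and Eichler (2025) followed this plan for the intrinsic co-regionalization model (ICM). Lübsen and Eichler (2026) then extended the ICM theorem to the linear model of co-regionalization (LMC).

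Their proof, the only one we are aware of, treats means and variances by separate methods. For the means, it constructs the reproducing kernel Hilbert spaces (RKHSs) of two posterior kernels and connects them by a map built from operator square roots. It then evaluates the three terms of a squared norm, using a norm identity of Srinivas et al. (2010). For the variances, it invokes a monotonicity lemma of Capone et al. (2022).

Here we obtain both comparisons from the residual of the nominal predictor. None of the tools just listed is needed, and the ICM theorem follows as a special case. The ingredients are classical. Applying Cauchy–Schwarz to a residual is the power function argument of kernel interpolation (Wu and Schaback, 1993); for noisy data see Kanagawa et al. (2018, Section 3.4). Evaluating the predictor of one kernel under another is familiar from misspecified kriging (Stein, 1999). Our contribution is the observation that these two steps yield the constants of Lübsen and Eichler directly.

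## 2. Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and let $\boldsymbol f:\mathcal X\to\mathbb R^u$ be unknown. We view it as a scalar function $f(z)=f_t(x)$ of the input–task pair $z=(x,t)$. Bold symbols collect all $u$ tasks. The data $\mathcal D$ consist of pairs $z_j=(x_j,t_j)$ and measurements

$$y_j=f(z_j)+\epsilon_j,\qquad j=1,\dots,N,$$

with independent noise $\epsilon_j\sim\mathcal N(0,\sigma_n^2)$, $\sigma_n>0$. Each $z_j$ may be chosen on the basis of the earlier data.

### 2.1 The Linear Model of Co-Regionalization

For $i=1,\dots,H$, let $k_i$ be a base kernel with feature map $\varphi_i:\mathcal X\to\mathbb H_i$. Let $\Sigma_i=B_i^\top B_i$, where $B_i\in\mathbb R^{m\times u}$ is injective, and write $\Sigma=(\Sigma_1,\dots,\Sigma_H)$. In the Hilbert space $\widehat{\mathbb H}=\bigoplus_i\mathbb R^m\otimes\mathbb H_i$, define

$$\Phi_\Sigma(x,t)=\bigoplus_{i=1}^H B_ie_t\otimes\varphi_i(x),$$

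where $e_t$ is the $t$th unit vector. The LMC kernel is

$$K_\Sigma(z,z')=\langle\Phi_\Sigma(z),\Phi_\Sigma(z')\rangle=\sum_{i=1}^H[\Sigma_i]_{tt'}\,k_i(x,x').$$

The ICM is the case $H=1$.

### 2.2 Gaussian Process Posterior

Put $A_\Sigma=[K_\Sigma(z_j,z_l)]_{j,l}+\sigma_n^2I$ and $c_\Sigma(z)=[K_\Sigma(z_j,z)]_j$. If $f\sim\mathcal{GP}(0,K_\Sigma)$, then $f(z)$ given $\mathcal D$ is Gaussian with mean and variance

$$\mu_\Sigma(z)=c_\Sigma(z)^\top A_\Sigma^{-1}y,\qquad \sigma_\Sigma^2(z)=K_\Sigma(z,z)-c_\Sigma(z)^\top A_\Sigma^{-1}c_\Sigma(z),\tag{1}$$

see Rasmussen and Williams (2006, Section 2.2). Adaptive sampling does not affect this, since the selection rule contributes a factor to the likelihood that does not depend on $f$. Formula (1) is the only result we import.

By (1), the posterior mean has a coefficient vector in $\widehat{\mathbb H}$:

$$\mu_\Sigma(z)=\langle\theta_\Sigma,\Phi_\Sigma(z)\rangle,\qquad \theta_\Sigma=\sum_{j=1}^N[A_\Sigma^{-1}y]_j\,\Phi_\Sigma(z_j).\tag{2}$$

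Lübsen and Eichler write $\boldsymbol\mu_\Sigma$ for both the function and $\theta_\Sigma$.

### 2.3 Setting of the Safety Guarantee

The model and the constants are those of Lübsen and Eichler (2026). Fix $\delta,\rho\in(0,1)$.

**Assumption 1.** The tuple $\Sigma$ is drawn from a compactly supported hyper-prior, and $f\sim\mathcal{GP}(0,K_\Sigma)$ given $\Sigma$. Each $k_i$ has partial derivatives up to order four. A set $\mathcal C_\rho$, which may depend on $\mathcal D$, contains $\Sigma$ with probability at least $1-\rho$.

Smoothness enters only through three quantities. The number $L_f$ is a Lipschitz constant of each task of the sample $f$. The nondecreasing functions $\omega_\mu$ and $\omega_\sigma$ are moduli of continuity of $\mu_\Sigma(\cdot,t)$ and $\sigma_\Sigma(\cdot,t)$, valid for all tasks $t$ and all $\Sigma\in\mathcal C_\rho$. Appendix A gives explicit moduli. We also fix a finite grid $\mathcal I\subset\mathcal X$ such that every point of $\mathcal X$ is within distance $\tau$ of $\mathcal I$.

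Inference uses an arbitrary nominal tuple $\Sigma'\in\mathcal C_\rho$, with $\Sigma_i'=B_i'^\top B_i'$. For $\Sigma\in\mathcal C_\rho$, define an operator on $\widehat{\mathbb H}$ by

$$L=\bigoplus_{i=1}^H M_i\otimes I,\qquad M_i=B_i\Sigma_i'^{-1}B_i'^\top .$$

Thus $M_i=B_iB_i'^{-1}$, with the inverse read as the pseudoinverse if $m>u$. Writing $L^\star$ for the adjoint, set

$$\begin{aligned}
\nu^2&=\max_{\Sigma\in\mathcal C_\rho}\Big\{\|\theta_{\Sigma'}-L^\star\theta_\Sigma\|^2+\frac1{\sigma_n^2}\sum_{j=1}^N\|\boldsymbol\mu_\Sigma(x_j)-\boldsymbol\mu_{\Sigma'}(x_j)\|_2^2\Big\},\\
\gamma^2&=\max_{\Sigma\in\mathcal C_\rho}\ \max_{i=1,\dots,H}\|\Sigma_i\Sigma_i'^{-1}\|_2 .
\end{aligned}\tag{3}$$

Since $\Sigma'\in\mathcal C_\rho$, we have $\gamma\ge1$.

## 3. Safety Guarantee for LMCs

### 3.1 Comparison of Two Posteriors

We use two properties of $L$:

$$L\Phi_{\Sigma'}(z)=\Phi_\Sigma(z),\qquad\|L\|\le\gamma.\tag{4}$$

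The first holds because $M_iB_i'=B_i$. For the second, note that $M_iM_i^\top=B_i\Sigma_i'^{-1}B_i^\top$ has the same nonzero eigenvalues as $\Sigma_i\Sigma_i'^{-1}$. These are at most $\gamma^2$, so $\|L\|=\max_i\|M_i\|_2\le\gamma$.

**Lemma 2.** For all $\Sigma\in\mathcal C_\rho$ and all $z$,

$$\sigma_\Sigma(z)\le\gamma\,\sigma_{\Sigma'}(z),\qquad|\mu_\Sigma(z)-\mu_{\Sigma'}(z)|\le\nu\,\sigma_{\Sigma'}(z).$$

*Proof.* Fix $z$ and let $a_\Sigma=A_\Sigma^{-1}c_\Sigma(z)$. For any $a\in\mathbb R^N$, expanding and completing the square gives

$$\begin{aligned}
\Big\|\Phi_\Sigma(z)-\sum_ja_j\Phi_\Sigma(z_j)\Big\|^2+\sigma_n^2\|a\|_2^2
&=K_\Sigma(z,z)-2a^\top c_\Sigma(z)+a^\top A_\Sigma a\\
&=\sigma_\Sigma^2(z)+(a-a_\Sigma)^\top A_\Sigma(a-a_\Sigma).
\end{aligned}\tag{5}$$

Now take the nominal weights $a=a_{\Sigma'}$ and their residual

$$r=\Phi_{\Sigma'}(z)-\sum_ja_j\Phi_{\Sigma'}(z_j).$$

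Identity (5) for $\Sigma'$ reads $\|r\|^2+\sigma_n^2\|a\|_2^2=\sigma_{\Sigma'}^2(z)$. By (4), the same weights have residual $Lr$ under $\Sigma$. Hence (5) for $\Sigma$ gives

$$\sigma_\Sigma^2(z)\le\|Lr\|^2+\sigma_n^2\|a\|_2^2\le\gamma^2\sigma_{\Sigma'}^2(z).$$

Next let $g=\mu_{\Sigma'}-\mu_\Sigma$ and $v=\theta_{\Sigma'}-L^\star\theta_\Sigma$. By (2) and (4), $g=\langle v,\Phi_{\Sigma'}(\cdot)\rangle$, and therefore $g(z)=\langle v,r\rangle+\sum_ja_jg(z_j)$. The Cauchy–Schwarz inequality yields

$$g(z)^2\le\Big(\|v\|^2+\frac1{\sigma_n^2}\sum_jg(z_j)^2\Big)\Big(\|r\|^2+\sigma_n^2\|a\|_2^2\Big)\le\nu^2\sigma_{\Sigma'}^2(z).$$

The last step uses that $g(z_j)$ is one entry of $\boldsymbol\mu_{\Sigma'}(x_j)-\boldsymbol\mu_\Sigma(x_j)$. ∎

### 3.2 The Uniform Error Bound

We can now prove the main theorem of Lübsen and Eichler (2026). Their statement is an inequality between vectors, and it leaves the role of the number of tasks implicit. Case (i) below counts grid inputs, and case (ii) counts input–task pairs on the grid. Section 4 shows that case (i) is false without a limit on the number of tasks.

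**Theorem 3.** Let Assumption 1 hold, select any $\Sigma'\in\mathcal C_\rho$, and let $\nu,\gamma$ be as in (3). Fix $\beta$ and a set of tasks $\mathcal T$ in either of the following ways:

1. (i) $\beta=2\log(|\mathcal I|/\delta)$ and $|\mathcal T|\le\kappa:=\max\{1,\sqrt{\pi\beta/2}\}$;
2. (ii) $\beta=2\log(u|\mathcal I|/\delta)$ and $\mathcal T=\{1,\dots,u\}$.

Put

$$\psi=L_f\tau+\omega_\mu(\tau)+\beta^{1/2}\omega_\sigma(\tau),\qquad\bar\beta=(\nu+\gamma\beta^{1/2})^2.$$

Then, with probability at least $(1-\delta)(1-\rho)$,

$$|f(z)-\mu_{\Sigma'}(z)|\le\bar\beta^{1/2}\sigma_{\Sigma'}(z)+\psi\qquad\forall z\in\mathcal X\times\mathcal T.\tag{6}$$

*Proof.* A standard Gaussian exceeds $\beta^{1/2}$ in absolute value with probability

$$p=\sqrt{2/\pi}\;e^{-\beta/2}\int_0^\infty e^{-s\sqrt\beta-s^2/2}\,ds\le\frac{e^{-\beta/2}}{\max\{1,\sqrt{\pi\beta/2}\}},\tag{7}$$

as one sees by dropping either term in the exponent of the integrand. In both cases, $|\mathcal I||\mathcal T|\,p\le\delta$.

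Let $\Sigma$ be the true tuple, and let $E$ be the event that $|f-\mu_\Sigma|\le\beta^{1/2}\sigma_\Sigma$ on $\mathcal I\times\mathcal T$. By (1) and the union bound, $\mathbb P(E\mid\Sigma,\mathcal D)\ge1-\delta$. The event $\{\Sigma\in\mathcal C_\rho\}$ is determined by $(\Sigma,\mathcal D)$, so both events occur together with probability at least $(1-\delta)(1-\rho)$.

Suppose they do. Given $z=(x,t)$ with $t\in\mathcal T$, choose $\bar x\in\mathcal I$ within distance $\tau$ of $x$, and put $\bar z=(\bar x,t)$. Then

$$|f(z)-\mu_\Sigma(z)|\le L_f\tau+\omega_\mu(\tau)+\beta^{1/2}\sigma_\Sigma(\bar z)\le\beta^{1/2}\sigma_\Sigma(z)+\psi .$$

The triangle inequality and Lemma 2 now give

$$|f(z)-\mu_{\Sigma'}(z)|\le|\mu_\Sigma(z)-\mu_{\Sigma'}(z)|+\beta^{1/2}\sigma_\Sigma(z)+\psi\le(\nu+\gamma\beta^{1/2})\,\sigma_{\Sigma'}(z)+\psi.\qquad∎$$

Case (i) applies to each individual task for every $u$, and it gives the full vector inequality whenever $u\le\kappa$. For $\delta\le0.05$ we have $\kappa>3$ on every grid, which includes the two-task setting simulated by Lübsen and Eichler (2026). Taking $H=1$ recovers the ICM theorem, since $\|\Sigma'^{-1}\Sigma\|_2=\|\Sigma\Sigma'^{-1}\|_2$ by transposition.

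**Remark 4.** In Lemma 2, $v$ may be any vector with $g=\langle v,\Phi_{\Sigma'}(\cdot)\rangle$. The shortest such vector has the norm of $g$ in the function RKHS of $K_{\Sigma'}$. The theorem therefore also holds with this norm in (3), which can be smaller than the direct sum norm when the base RKHSs overlap.

**Remark 5.** The LMC structure was used only to obtain (4). Consider arbitrary kernels for which $\gamma^2K_{\Sigma'}-K_\Sigma$ is positive semidefinite, with $\gamma\ge1$. As in the inclusion theorem of Aronszajn (1950), the assignment $\Phi_{\Sigma'}(z)\mapsto\Phi_\Sigma(z)$ then extends to a linear operator of norm at most $\gamma$. Using it as $L$, the proof applies unchanged, also to non-separable kernels.

## 4. Example

This section is not part of the proof. It shows that the limit on $|\mathcal T|$ in case (i) cannot be removed.

Take $\mathcal X=[0,1]$, $\mathcal I=\{1/2\}$, $\tau=1/2$, $H=1$ and $k_1\equiv1$. Let the hyper-prior be concentrated at the identity $I_u$, and let $\mathcal C_\rho=\{I_u\}$. All samples, posterior means and posterior variances are constant in $x$. Thus we may take $\psi=0$, and we have $\nu=0$ and $\gamma=1$. Given the data, the tasks are independent nondegenerate Gaussians. With $\beta=2\log(1/\delta)$, inequality (6) therefore holds for all $u$ tasks with probability exactly $(1-p)^u$, which tends to zero as $u\to\infty$.

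For instance, $\delta=\rho=0.05$ gives $p>0.014$. For $u=8$ the probability is below $0.986^8<0.9<(1-\delta)(1-\rho)$.

The threshold $\kappa$ is asymptotically sharp. As $\delta\to0$, the integral in (7) gives $p\sim\delta/\kappa$. For fixed $\eta>0$ and $u=\lceil(1+\eta)\kappa\rceil$, it follows that

$$(1-p)^u=1-(1+\eta+o(1))\,\delta .$$

With $\rho=\delta^2$, this is smaller than $(1-\delta)(1-\rho)$ for all sufficiently small $\delta$.

## 5. Conclusion

The robust error bound for LMCs follows from one residual. Mapping it to the true model gives the factor $\gamma$, and pairing it with the difference of the posterior means gives $\nu$. The standard grid argument completes the proof. The original scaling factor covers up to $\kappa$ tasks at once, and adding $2\log u$ to $\beta$ covers any number of tasks.

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68, 337–404.

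Bonilla, E.V., Chai, K., and Williams, C. (2007). Multi-task Gaussian process prediction. *Advances in Neural Information Processing Systems*, 20.

Capone, A., Lederer, A., and Hirche, S. (2022). Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. *International Conference on Machine Learning*. arXiv:2109.02606.

Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B.K. (2018). Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.

Lederer, A., Umlauft, J., and Hirche, S. (2019). Uniform error bounds for Gaussian process regression with application to safe control. *Advances in Neural Information Processing Systems*, 32. arXiv:1906.01376.

Lübsen, J. and Eichler, A. (2025). An analysis of safety guarantees in multi-task Bayesian optimization. arXiv:2503.08555.

Lübsen, J. and Eichler, A. (2026). Safe Bayesian optimization for uncertain correlation matrices in linear models of co-regionalization. arXiv:2605.13302.

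Lübsen, J., Hespe, C., and Eichler, A. (2024). Towards safe multi-task Bayesian optimization. *Learning for Dynamics and Control*. arXiv:2312.07281.

Rasmussen, C.E. and Williams, C.K.I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *International Conference on Machine Learning*.

Stein, M.L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Swersky, K., Snoek, J., and Adams, R.P. (2013). Multi-task Bayesian optimization. *Advances in Neural Information Processing Systems*, 26.

Wu, Z. and Schaback, R. (1993). Local error estimates for radial basis function interpolation of scattered data. *IMA Journal of Numerical Analysis*, 13, 13–27.

## Appendix A. Explicit Moduli of Continuity

Theorem 3 holds for any valid moduli. Lübsen and Eichler (2025) bound them for the ICM, and identity (5) supplies bounds for the LMC.

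Suppose that $k_i$ is $L_{k_i}$-Lipschitz in each argument, and put $q=\max_{\Sigma\in\mathcal C_\rho}\max_t\sum_i[\Sigma_i]_{tt}L_{k_i}$. Then

$$\|\Phi_\Sigma(x,t)-\Phi_\Sigma(x',t)\|^2=\sum_i[\Sigma_i]_{tt}\big(k_i(x,x)-2k_i(x,x')+k_i(x',x')\big)\le2q\,\|x-x'\|.$$

By (5), $\sigma_\Sigma(z)$ is the distance in $\widehat{\mathbb H}\oplus\mathbb R^N$ from $(\Phi_\Sigma(z),0)$ to the span of the vectors $(\Phi_\Sigma(z_j),\sigma_ne_j)$. Distance to a fixed subspace is 1-Lipschitz. Together with (2), this shows that one may take

$$\omega_\sigma(s)=\sqrt{2qs},\qquad\omega_\mu(s)=\sqrt{2qs}\,\max_{\Sigma\in\mathcal C_\rho}\|\theta_\Sigma\|.$$
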